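# Isotonic Survival Regression Ranks at Least as Well as Every Monotone Risk Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic calibration of a survival model never reverses the order of two patients, so it is usually said to leave discrimination unchanged. However, it ties patients, and the ties change over time. We determine what this does to the concordance index. The index of the calibrated mean or median can fall. The time-dependent index of the calibrated curves cannot: for every distribution and every partial order on the covariates, it is at least Harrell's index of the best monotone risk score. For $d$ input scores, the reweighted isotonic estimator reaches this benchmark out of sample at the minimax rate $n^{-1/\max(2,d)}$, up to censoring-model error and, when $d=2$, one logarithm. It needs no tuning and no correct ranking. The doubly robust estimator reaches the benchmark asymptotically if either nuisance model is correct.

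## 1 Introduction

Survival models are judged on calibration, the reliability of their probabilities, and on discrimination, their ability to order patients. Discrimination is usually reported as Harrell's C-index of a risk score [2] or as Antolini's time-dependent index of a family of curves [3]. The two agree for a Cox model.

Jain, Zhang and Bates [1] recently introduced Isotonic Survival Regression (ISR), which recalibrates a Deep Cox model subject to monotonicity in time and risk. They describe the method as C-index preserving because it respects the order of the risk scores. But it respects that order only weakly. Isotonic regression pools patients, and when the score is misspecified the pools persist in the large-sample limit. What do these ties cost?

For a binary outcome they cost nothing, because isotonic regression replaces the ROC curve by its convex hull [4]. That theorem compares survivors at time $t$ with everyone who has failed *by* $t$. The C-index compares them with those who fail *at* $t$, and pooling can make this comparison worse. We show that every such loss has already been paid for by an earlier gain.

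**Our contributions.** (i) We prove that the ISR curves are at least as concordant as every monotone risk score, without assumptions on the distribution. This holds for any partial order. For example, calibrating jointly on a pathology score and an RNA score matches or beats every monotone fusion of the two. (ii) We prove an out-of-sample version for the reweighted estimator, with a minimax lower bound. (iii) We prove a doubly robust version for the two-dimensional projection of [1]. (iv) We show by example that the guarantee fails if the curves are reduced to their mean or median.

## 2 Preliminaries

**Survival data.** Let $X\in\mathcal X$ be the covariates, $T\in(0,\infty]$ the event time, and $P$ their joint law. The censoring time $C$ has conditional survival function $G_0$. We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=\mathbf 1[T\le C]$. Models fitted on separate training data are treated as fixed.

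**Orders and scores.** Let $\preceq$ be a measurable preorder on $\mathcal X$. In the main example there are $d$ risk scores, and $x\preceq x'$ means $r_j(x)\le r_j(x')$ for all $j$. The setting of [1] is $d=1$. A measurable function is *monotone* if it is non-decreasing for $\preceq$. A set is *upper* if its indicator is monotone.

**Concordance.** Let $(X',T')$ be an independent copy of $(X,T)$, and let $w\ge0$ be a bounded time weight. For a possibly time-dependent score $g_t(x)$, define

$$
D_P(g)=\mathbb E_P\big[w(T)\mathbf 1[T<T']\operatorname{sgn}\big(g_T(X)-g_T(X')\big)\big],\qquad
\mathcal C_P(g)=\frac12+\frac{D_P(g)}{2\,\mathbb E_P[w(T)\mathbf 1[T<T']]}.
$$

We assume the denominator is positive. We set $\operatorname{sgn}0=0$, so ties receive half credit. This is Harrell's index if $g$ is constant in time, and Antolini's index if $g_t$ is the predicted probability of failure by $t$.

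The weight $w=\mathbf 1_{(0,\tau]}$ gives the target of inverse-probability-weighted estimators [8]. When $C$ is independent of $(X,T)$, the unweighted estimators target $w(t)=\mathbb P(C\ge t)\mathbb P(C>t)$. Both weights are non-increasing. Our benchmark is

$$
\mathcal C^\star=\sup\{\mathcal C_P(r): r \text{ monotone and constant in time}\},
$$

and $D^\star$ denotes the corresponding supremum of $D_P$.

**Isotonic projection.** Let $F^*_t$ be the $L_2(P)$ projection of $\mathbf 1[T\le t]$ onto the monotone functions of $X$. Projection preserves order, so right limits along rational times give versions that are distribution functions in $t$, with possible mass at infinity [6]. The curve $1-F^*$ is the large-sample limit of ISR identified in [1].

Let $Q$ be the law under which $X\sim P_X$ and $T\mid X$ has distribution function $F^*(X)$. The standard characterization of isotonic regression [6, 7] states that, for all $t$,

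$$
\mathbb E_P[g(X)\mathbf 1[T\le t]]\le \mathbb E_Q[g(X)\mathbf 1[T\le t]]\quad\text{for bounded monotone } g, \tag{1}
$$

$$
\mathbb E_P[\phi(F_t^*(X))\mathbf 1[T\le t]]= \mathbb E_Q[\phi(F_t^*(X))\mathbf 1[T\le t]]\quad\text{for bounded Borel }\phi. \tag{2}
$$

In particular, $P$ and $Q$ have the same marginals.

## 3 Isotonic survival regression on a partial order

We state the two estimators of [1] for a general preorder and a finite horizon, scaled to $\tau=1$. Fitted values $v_i$ are extended to a new point $x$ by $\max\{v_i:X_i\preceq x\}$, with $\max\emptyset=0$. For $d=1$, linear interpolation with constant extrapolation may be used instead.

### 3.1 The reweighted estimator (RW-ISR)

Given a censoring model $\widehat G$, set

$$
W_i=\frac{\delta_i\mathbf 1[Y_i\le1]}{\widehat G(Y_i\mid X_i)}+\frac{\mathbf 1[Y_i>1]}{\widehat G(1\mid X_i)}.
$$

Thus subjects followed beyond the horizon count as fully observed. For $t\le1$, $\widehat F^{\rm RW}_t$ is the isotonic regression of $\mathbf 1[Y_i\le t]$ on $X_i$ with weights $W_i$, over subjects with $W_i>0$.

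### 3.2 The doubly robust estimator (DR-ISR)

Fix a grid $0=t_0<t_1<\dots<t_K=1$. Given also an event model $\widehat S$ with cumulative hazard $\widehat\Lambda$, form the pseudo-outcomes

$$
Z_{ik}=1-\widehat S(t_k\mid X_i)+\int_0^{t_k}\frac{\widehat S(t_k\mid X_i)}{\widehat S(u\mid X_i)\widehat G(u\mid X_i)}\,d\widehat M_i(u),
$$

where $d\widehat M_i(u)=\mathbf 1[Y_i\in du,\delta_i=1]-\mathbf 1[Y_i\ge u]\,d\widehat\Lambda(u\mid X_i)$. Then $\widehat F^{\rm DR}$ is the least squares projection of $(Z_{ik})$ onto arrays monotone in both $X_i$ and $k$, clipped to $[0,1]$. We extend it in time as a right-continuous step function, equal to zero before $t_1$.

## 4 Theoretical Guarantees

We first treat the population curves (Theorem 1), then RW-ISR and its optimality (Theorems 2 and 3), and finally DR-ISR (Theorem 4). None of the upper bounds assumes that the order $\preceq$ is correct. Proofs are in Appendix A.

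**Theorem 1 (Concordance Dominance).** *Let $P$ be any law and let $w$ be non-increasing.*

*(a) For every monotone score $r$,*

$$
\mathcal C_P(F^*)\ \ge\ \mathcal C_Q(F^*)\ \ge\ \mathcal C_Q(r)\ \ge\ \mathcal C_P(r).
$$

*Hence $\mathcal C_P(F^*)\ge\mathcal C^\star$.*

*(b) Suppose a single score $r$ induces the order and $F^*$ is continuous in time. Then $\mathcal C_P(F^*)=\mathcal C_Q(r)$. If also $w\equiv1$, $T$ is finite and $r(X)$ has no atoms, then*

$$
\mathcal C_P(F^*)-\mathcal C_P(r)=2\int\Gamma(t,r(x))\,d(P+Q)(x,t),
$$

*where $\Gamma(t,u)=Q(T\le t,r(X)>u)-P(T\le t,r(X)>u)\ge0$.*

The quantity $\mathcal C_Q(r)$ is the concordance that the calibrated curves predict for themselves, in the sense of [9]. Part (b) says that this prediction is exact even when the curves are not the true conditional curves. The condition on $w$ cannot be weakened, as Section 6 shows.

From now on $w=\mathbf 1_{(0,1]}$. For RW-ISR we make two assumptions.

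- **A1.** $T\perp\!\!\!\perp C\mid X$.
- **A2.** $T$ has a conditional density $f$ on $(0,1]$. For some $\kappa\ge1$ and $\gamma\in[0,1)$, all $x$ and all $0<s\le t\le1$,

$$
\kappa^{-1}\le f(t\mid x)\le\kappa,\qquad G_0(1\mid x)\wedge\widehat G(1\mid x)\ge\kappa^{-1},\qquad \frac{\widehat G(t\mid x)}{\widehat G(s\mid x)}\ge1-\gamma-\kappa(t-s).
$$

The slack $\gamma$ accommodates the steps of Breslow's estimator. It is zero if the hazard of $\widehat G$ is at most $\kappa$. With independent random signs $\sigma_i$, define

$$
b=\mathbb E\left|\frac{G_0(T\wedge1\mid X)}{\widehat G(T\wedge1\mid X)}-1\right|,\qquad R(m)=\mathbb E\sup_{A\text{ upper}}\Big|\sum_{i=1}^m\sigma_i\mathbf 1_A(X_i)\Big|.
$$

**Theorem 2 (Out-of-sample Dominance).** *Assume A1–A2. Suppose $R(m)\le a\,m^{1-\alpha}$ for all $m\le n$, where $0<\alpha\le1/2$. Then, for a constant $c_\kappa$ depending only on $\kappa$,*

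$$
\mathbb E\,\mathcal C_P(\widehat F^{\rm RW})\ \ge\ \mathcal C^\star-c_\kappa\,(a\,n^{-\alpha}+b+\gamma).
$$

*For one score, one may take $an^{-\alpha}=2n^{-1/2}$. For $d$ scores with a bounded joint density on $[0,1]^d$, one may take $an^{-\alpha}=O(n^{-1/2}\log n)$ if $d=2$ and $O(n^{-1/d})$ if $d\ge3$.*

For one score, this is faster than the usual $n^{-1/3}$ rate of the isotonic curves themselves. No continuity of $f$ is needed.

**Theorem 3 (Minimax Lower Bound).** *For each $d\ge1$ there is $c_d>0$ with the following property. For every $n$ and every estimator $\widehat g_t(x)$, monotone or not, some uncensored proportional hazards law with scores $X\in[0,1]^d$ has*

$$
\mathbb E\,\mathcal C_P(\widehat g)\le\mathcal C^\star-c_d\,n^{-1/\max(2,d)}.
$$

*This law satisfies A2 with $\widehat G=1$, $\kappa=4$ and $\gamma=0$, and $X$ has density at most $2^{d-1}$.*

For DR-ISR, suppose $|Z_{ik}|\le M$ with $M\ge1$, and set

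$$
\beta=\max_k\mathbb E\big|\mathbb E[Z_{1k}\mid X_1]-P(T\le t_k\mid X_1)\big|,\qquad
\eta_n=\log(eK)\Big(\beta+M\frac{R(n)}n+M\sqrt{\frac{\log (eK)}{n}}\Big).
$$

Under A1 and positivity, $\beta=0$ if either $\widehat S$ or $\widehat G$ is correct [1, Theorem 1].

**Theorem 4 (Doubly Robust Dominance).** *There is a universal constant $c$ such that the following hold.*

*(a) If all event times in $(0,1]$ lie on the grid, then $D^\star-\mathbb E D_P(\widehat F^{\rm DR})\le cK\eta_n$.*

*(b) Suppose $T$ has a conditional density on $(0,1]$, and let $\pi=\max_kP(t_{k-1}<T\le t_k)$. For every integer $m\ge1$,*

$$
D^\star-\mathbb E D_P(\widehat F^{\rm DR})\le c\,m(\eta_n+\pi)+\chi(1/m),
$$

*where $\chi$ depends only on $P$ and $\chi(h)\to0$ as $h\to0$. If the density is bounded and Lipschitz in time, uniformly in $x$, then $\chi(h)=O(h)$.*

In case (b), $\liminf\mathbb E\,\mathcal C_P(\widehat F^{\rm DR})\ge\mathcal C^\star$ whenever $\eta_n+\pi\to0$. For a Lipschitz density, the shortfall is $O(\sqrt{\eta_n+\pi})$.

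## 5 Related Work

**Post hoc calibration.** CSD [10] preserves Harrell's index and CiPOT [11] preserves Antolini's. Both guarantees compare the output with a single input model and follow from keeping its order. Our comparison is with all monotone combinations of the inputs, and the order is allowed to change. The closest earlier result is the ROC convex hull theorem [4], which corresponds to one score and one event time.

**Isotonic distributional regression.** Optimality and calibration of the isotonic fit are developed in [5] and, for populations, in [6]. Bladt et al. [12] prove consistency and rates under censoring when the order is correct. These results concern scoring rules and estimation error. They do not control concordance, which is discontinuous at curves with ties.

**Learning the C-index.** Nowak-Vila, Elgui and Robin [13] obtain excess risk bounds when some score orders all pairs optimally. Without such an assumption, their method requires solving a feedback arc set problem. Theorem 2 needs no such assumption, and the estimator solves at most $n$ convex quadratic programs. The price is that its ranking depends on time. Antolini's index is not proper, and ranking by the hazard can score higher than the true curves [14, 15]. Lemma 2 below shows that a time-constant score never can.

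**Proof ideas.** Lemma 1 resembles the be-the-leader argument of online learning [16]. Lemma 3 is the classical monotonicity of Kendall's tau in the concordance order [17], proved here with ties. Step 3 of Theorem 2 is in the spirit of covariance penalties [18]. The bounds on $R(m)$ are classical [19].

## 6 Examples

**Means and medians can lose concordance.** Take $w\equiv1$ and three equally likely groups with scores $r=1,2,3$.

| Group | $P(T=1)$ | $P(T=2)$ | $P(T=3)$ | $F_1^*$ | $F_2^*$ |
|---|---|---|---|---|---|
| 1 | 0 | 3/4 | 1/4 | 0 | 3/4 |
| 2 | 0 | 1 | 0 | 0 | 3/4 |
| 3 | 1/2 | 0 | 1/2 | 1/2 | 3/4 |

Here $P(T<T')=41/144$. For the pairs $(1,2)$, $(1,3)$ and $(2,3)$, the probability of concordance minus that of discordance is $1/4$, $1/8$ and $0$. Thus $\mathcal C_P(r)=47/82\approx0.573$.

The calibrated mean and median both tie groups 1 and 2, which gives $43/82\approx0.524$. The calibrated curves separate group 3 at time 1 and tie everyone afterwards, which gives $57/82\approx0.695$.

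**The weight must be non-increasing.** Suppose $w(s)<w(t)$ for some $s<t$. Take two equally likely groups. The low-score group fails at $s$ with probability $p$, the high-score group fails at $t$ with probability $p$, and nobody else fails. Then $F^*$ ties the groups at all times, so $D_P(F^*)=0$. For small $p$,

$$
D_P(r)=\tfrac p4\big[(1-p)w(t)-w(s)\big]>0.
$$

So dominance holds for every law if and only if $w$ is non-increasing.

## 7 Discussion

In the population, the ties created by isotonic calibration can only help time-dependent concordance. Breaking them by the original score restores the original index and gives up the gain. With several input models, one isotonic fit both calibrates them and competes with their best monotone fusion.

**Limitations.** The benchmark contains only time-constant scores. Under covariate-dependent censoring, the results concern the censoring-corrected index and not the unweighted sample statistic. The upper and lower bounds differ by a logarithm when $d=2$, and the lower bound does not address the term $b+\gamma$. For DR-ISR in continuous time, our rate is slower than that of RW-ISR, and we do not know whether it is sharp.

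---

# Supplementary Material

## A Proofs

Expectations of suprema are outer expectations where necessary.

### A.1 Proof of Theorem 1

The denominator of $\mathcal C$ is the same under $P$ and $Q$, so we work with $D$. Each inequality in (a) has its own lemma.

**Lemma 1.** *For any weight, $D_P(F^*)\ge D_Q(F^*)$. Equality holds if $F^*$ is continuous in time.*

*Proof.* Let $\Psi(t,p)=\mathbb E[\mathbf 1[T'>t]\operatorname{sgn}(p-F_t^*(X'))]$. This function is non-decreasing in $p$, and by (2) it is the same under $P$ and $Q$. Put $\Pi=F^*_T(X)$. Under either law,

$$
D(F^*)=\mathbb E[w(T)\Psi(T,\Pi);\,T<\infty].
$$

It therefore suffices to show that $\Pi$ given $T$ is stochastically larger under $P$ than under $Q$.

Let $\phi$ be continuous and non-decreasing on $[0,1]$, and let $u'<u$. Subtract (1) at time $u'$, with $g=\phi(F_u^*)$, from (2) at time $u$. This gives

$$
\mathbb E_P[\phi(F_u^*(X));\,u'<T\le u]\ge\mathbb E_Q[\phi(F_u^*(X));\,u'<T\le u].
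$$

Sum over a partition of $(s,t]$ and let its mesh tend to zero. Right-continuity and bounded convergence yield

$$
\mathbb E_P[\phi(\Pi);\,s<T\le t]\ge\mathbb E_Q[\phi(\Pi);\,s<T\le t].
$$

The inequality extends from intervals to Borel sets. Since $T$ has the same law under $P$ and $Q$, we get $\mathbb E_P[\phi(\Pi)\mid T]\ge\mathbb E_Q[\phi(\Pi)\mid T]$ almost surely on $T<\infty$. Countably many $\phi$ determine stochastic order, which proves the inequality.

Using $F^*_{u'}$ in place of $F_u^*$ reverses the inequality on each cell. If $F^*$ is continuous, the limit is the same, and equality follows. ∎

**Lemma 2.** *If $w$ is non-increasing, then $D_Q(F^*)\ge D_Q(r)$ for every score $r$, monotone or not.*

*Proof.* Fix $x,x'$. Write $F,F'$ for their distribution functions under $Q$, $S,S'$ for the survival functions, and $e=\operatorname{sgn}(r(x)-r(x'))$. By symmetry, $2(D_Q(F^*)-D_Q(r))$ is the average over $(x,x')$ of

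$$
\int w\,\big(\operatorname{sgn}(F-F')-e\big)\,(S'\,dF-S\,dF'). \tag{3}
$$

Let $H=S+S'$. The set $\{H=0\}$ contributes nothing. Elsewhere put $V=(F-F')/H$, so that $V(0)=0$. The Stieltjes quotient rule gives

$$
S'\,dF-S\,dF'=\tfrac12H(t)H(t-)\,dV(t). \tag{4}
$$

The function $w(t)H(t)H(t-)$ is non-increasing. Its superlevel sets at positive levels are initial intervals $I$ on which $V$ has bounded variation. By Fubini's theorem, it suffices to show $\int_I(\operatorname{sgn}V-e)\,dV\ge0$ for each such $I$.

Let $\phi_\epsilon(v)=\sqrt{v^2+\epsilon^2}$. The chain rule, together with convexity at the jumps, gives

$$
\int_{(0,t]}\phi_\epsilon'(V)\,dV\ge\phi_\epsilon(V(t))-\phi_\epsilon(0).
$$

As $\epsilon\to0$, $\phi_\epsilon'\to\operatorname{sgn}$ boundedly and pointwise. Hence

$$
\int_{(0,t]}\operatorname{sgn}V\,dV\ \ge\ |V(t)|\ \ge\ eV(t)=\int_{(0,t]}e\,dV. \tag{5}
$$

Open initial intervals follow by taking limits. ∎

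**Lemma 3.** *Let $r$ be monotone and let $\theta:(0,\infty]\to(0,\infty]$ be non-decreasing. Then $\mathbb E[\mathbf 1[\theta(T)<\theta(T')]\operatorname{sgn}(r(X)-r(X'))]$ is at least as large under $Q$ as under $P$.*

*Proof.* The expectation equals

$$
\tfrac12\mathbb E\big[\operatorname{sgn}(r(X)-r(X'))\operatorname{sgn}(\theta(T')-\theta(T))\big]. \tag{6}
$$

Fix $(X',T')$. The first factor is monotone in $X$. The second equals $\mathbf 1[T\in J_1]+\mathbf 1[T\in J_2]-1$ for two initial intervals $J_1,J_2$. By (1), its limits in $t$, and equality of the marginals, replacing the law of $(X,T)$ by $Q$ cannot decrease (6). The kernel is symmetric, so the same holds for $(X',T')$. ∎

For an initial interval $I\subset(0,\infty)$, take $\theta(t)=t$ on $I$ and $\theta(t)=\infty$ elsewhere. Lemma 3 gives $D_Q(r)\ge D_P(r)$ for $w=\mathbf 1_I$. Every non-increasing weight is a mixture of such indicators, which completes (a).

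For (b), Lemma 1 is an equality. The first inequality in (5) is an equality because $V$ has no jumps. The second is an equality because $F_t^*$ is a non-decreasing function of $r$. Hence $D_P(F^*)=D_Q(r)$.

Under the additional conditions, $\mathcal C=\frac12+D$. By symmetry, $D_Q(r)-D_P(r)$ is the expression (6), with $\theta$ the identity, integrated against $(Q-P)\otimes(Q+P)$. The two signs equal $2\cdot\mathbf 1[r(x)>r(x')]-1$ and $2\cdot\mathbf 1[t\le t']-1$ almost everywhere. Since $Q-P$ has zero marginals, their product integrates against $Q-P$ to $4\Gamma(t',r(x'))$. This gives the formula. ∎

### A.2 Proof of Theorem 2

We apply Theorem 1 to the sample and then bound the optimism caused by including a failure in its own forecast. The following comparison handles the unequal weights.

**Lemma 4.** *Let $v$ and $v'$ be weighted isotonic fits to data with labels in $[0,1]$. Suppose the data differ only at subject 1, which has weight and label $(\omega,z)$ for $v$ and $(\omega',1)$ for $v'$. If $z\omega\le\omega'\le\omega$ and $\omega'>0$, then $0\le v_j'-v_j\le v_1'-v_1$ for all $j$.*

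*Proof.* Put $z'=v_1'+(\omega'/\omega)(1-v_1')$, so that $z'\ge\omega'/\omega\ge z$. The objectives with $(\omega',1)$ and $(\omega,z')$ have the same gradient at $v'$. Therefore $v'$ is also the fit for $(\omega,z')$.

Now raise the label from $z$ to $z'$, keeping the weight $\omega$. The fit is continuous in the label. It always equals the blockwise weighted mean for one of finitely many partitions, so it is piecewise affine. On each piece, its derivative is a positive constant on the block containing subject 1 and zero elsewhere. Integration proves the claim. ∎

Under either extension rule of Section 3, the extended fit consequently increases at $X_1$ by at least as much as anywhere else.

Write $\widehat F=\widehat F^{\rm RW}$, and let $c$ denote constants depending only on $\kappa$. Note that $a\ge R(1)=1$. Put $\rho=G_0/\widehat G\le\kappa$. By A1, $\mathbb E[W_1\mid X_1,T_1]=\rho(T_1\wedge1\mid X_1)$. Define

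$$
\psi_t(g,x)=\mathbb E\big[\mathbf 1[T'>t]\operatorname{sgn}(g(x)-g(X'))\big],\qquad
\psi^n_t(g,x)=\frac1n\sum_jW_j\mathbf 1[T_j>t]\operatorname{sgn}(g(x)-g(X_j)).
$$

For monotone $g$, the function $\psi_t(g,\cdot)$ is monotone with values in $[-1,1]$.

**Step 1: the in-sample inequality.** Give subject $i$ mass $W_i/n$. The event times in $(0,1]$ are almost surely distinct. Spread each uniformly over a short interval ending at $T_i$, with the intervals disjoint.

A fraction $z$ of the way through the interval of subject $i$, the isotonic projection is the fit $g_{i,z}$ with label $z$ for $i$ and labels $\mathbf 1[T_j<T_i]$ for the others. Apply Theorem 1 to this measure after normalization. For every monotone $r$,

$$
\frac1n\sum_{T_i\le1}W_i\int_0^1\psi^n_{T_i}(g_{i,z},X_i)\,dz\ \ge\ \frac1n\sum_{T_i\le1}W_i\,\psi^n_{T_i}(r,X_i). \tag{7}
$$

Since $|\rho\rho'-1|\le\kappa|\rho-1|+|\rho'-1|$, the right side has expectation at least $D_P(r)-c(b+1/n)$.

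**Step 2: replacing the survivors by their population.** Let $g^{t,z}$ be the fit in which subject 1 has label $z$ and weight $1/\widehat G(t\mid X_1)$, while each $j\ge2$ has label $\mathbf 1[T_j\le t]$ and weight $W_j$. It depends on subject 1 only through $X_1$. By exchangeability, the left side of (7) has expectation

$$
\int_0^1\!\!\int_0^1\mathbb E\big[f(t\mid X_1)\rho(t\mid X_1)\,\psi_t^{n,-1}(g^{t,z},X_1)\big]\,dz\,dt,
$$

where $\psi^{n,-1}$ omits the term $j=1$.

For monotone $g$, the function $x'\mapsto\operatorname{sgn}(g(x)-g(x'))$ is a signed sum of three indicators of upper sets. Symmetrization and contraction give, for each $t$,

$$
\mathbb E\sup_{g,x}\big|\psi^{n,-1}_t(g,x)-\psi_t(g,x)\big|\le3\big(2\kappa R(n)/n+\kappa/n+b\big).
$$

We use this bound and $f\rho\le\kappa^2$, and then replace $\rho$ by 1 at a further cost $b$. The result is

$$
D_P(r)\le\int_0^1\!\!\int_0^1 J(t,z)\,dz\,dt+c(an^{-\alpha}+b),\qquad J(t,z)=\mathbb E\big[f(t\mid X_1)\psi_t(g^{t,z},X_1)\big]. \tag{8}
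$$

**Step 3: comparing with recent failures.** Fix $t$ and $z<1-\gamma$. Set

$$
h=\min\{t,(1-\gamma-z)/\kappa\},\qquad E_i=\{\delta_i=1,\ t-h<Y_i\le t\}.
$$

Then $q(x)=\mathbb P(E_1\mid X_1=x)$ lies in $[h/\kappa^2,\kappa h]$. On $E_1$, subject 1 enters $\widehat F_t$ with label 1, and A2 gives $z\le\widehat G(t\mid X_1)/\widehat G(Y_1\mid X_1)\le1$. Lemma 4 therefore shows that

$$
\psi_t(g^{t,z},X_1)\le\psi_t(\widehat F_t,X_1)\quad\text{on }E_1.
$$

Let $\zeta_i=f(t\mid X_i)\mathbf 1_{E_i}/q(X_i)$. Given $X_1$, the event $E_1$ is independent of $g^{t,z}$. Using exchangeability in the last step,

$$
J(t,z)=\mathbb E[\zeta_1\psi_t(g^{t,z},X_1)]\le\mathbb E[\zeta_1\psi_t(\widehat F_t,X_1)]=\mathbb E\Big[\frac1n\sum_i\zeta_i\psi_t(\widehat F_t,X_i)\Big].
$$

For fixed $u$, we have $\mathbb E[\zeta_1u(X_1)]=\mathbb E[f(t\mid X)u(X)]$. Every monotone $u$ with values in $[-1,1]$ equals $-1+\int_{-1}^1\mathbf 1[u>\lambda]\,d\lambda$. Thus symmetrization gives

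$$
J(t,z)\le\bar J(t)+\frac6n\,\mathbb E\sup_{A\text{ upper}}\Big|\sum_i\sigma_i\zeta_i\mathbf 1_A(X_i)\Big|,
\qquad \bar J(t)=\mathbb E\int f(t\mid x)\psi_t(\widehat F_t,x)\,dP_X(x).
$$

Here $\int_0^1\bar J(t)\,dt=\mathbb E D_P(\widehat F)$.

Since $q\le\kappa h\le1$, we can construct independent Bernoulli$(\kappa h)$ variables $\xi_i\ge\mathbf 1_{E_i}$ that are independent of the covariates. Then $0\le\zeta_i\le\kappa^3\xi_i/h$. Contraction and Jensen's inequality yield

$$
J(t,z)-\bar J(t)\le\frac{6\kappa^3}{nh}\,\mathbb ER\Big(\sum_i\xi_i\Big)\le6\kappa^4a\,(nh)^{-\alpha}.
$$

Because $\alpha\le1/2$, we have $\int_0^1\int_0^{1-\gamma}h^{-\alpha}\,dz\,dt\le2+2\kappa$. For $z\ge1-\gamma$, use $J-\bar J\le2\,\mathbb Ef(t\mid X)$, which contributes at most $2\gamma$. Substituting into (8) and taking the supremum over $r$ gives

$$
D^\star\le\mathbb ED_P(\widehat F)+c(an^{-\alpha}+b+\gamma).
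$$

Finally, $P(T\le1,T<T')\ge1/(2\kappa^2)$ converts this into the stated bound.

**Step 4: the complexity of $d$ scores.** For $d=1$, sort by the score. Doob's inequality gives $R(m)\le2\sqrt m$.

For $d\ge2$, let $A\subset[0,1]^d$ be upper. Let $A_j$ be the union of the half-open dyadic cubes of side $2^{-j}$ contained in $A$. Let $\partial_jA$ be the union of those meeting both $A$ and its complement. Each diagonal of cubes contains at most one boundary cube, so $P_X(\partial_jA)\lesssim2^{-j}$.

A grid of side $k$ has at most $4^{k^{d-1}}$ upper sets, because each planar slice is described by a lattice path of length $2k$. Hence the sets $A_{j+1}\setminus A_j\subset\partial_jA$, and the sets $\partial_jA$ themselves, range over families of log-cardinality $O(2^{j(d-1)})$.

Stop at the largest $\ell$ with $2^\ell\le m^{1/d}$, and use $A\setminus A_\ell\subset\partial_\ell A$. Bernstein's inequality and a union bound at each level give

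$$
R(m)\lesssim\sum_{j=0}^\ell\Big(\sqrt{m2^{j(d-2)}}+2^{j(d-1)}\Big)+m2^{-\ell}.
$$

This is $O(\sqrt m\log(em))$ for $d=2$ and $O(m^{1-1/d})$ for $d\ge3$. ∎

### A.3 Proof of Theorem 3

Let $T\mid X$ be exponential with rate $\lambda(X)\in[1/2,2]$, so A2 holds with $\kappa=4$. Writing $\lambda=\lambda(X)$ and $\lambda'=\lambda(X')$,

$$
D_P(g)=\frac12\int_0^1\mathbb E\big[(\lambda-\lambda')e^{-(\lambda+\lambda')t}\operatorname{sgn}(g_t(X)-g_t(X'))\big]dt. \tag{9}
$$

The denominator of $\mathcal C$ is at most 1, so it suffices to bound the shortfall in $D$ from below.

**Case I: $d=1$.** Let $X$ be uniform. Under $P_\pm$, the rate is $1\pm\theta$ on the upper half of $[0,1]$ and $1\mp\theta$ on the lower half. By (9), $D_{P_-}=-D_{P_+}$ and $|D_{P_+}|\le B$, where $B=\theta(1-e^{-2})/4$.

The benchmark $D^\star$ equals $B$ under $P_+$ and is at least zero under $P_-$. The two expected shortfalls therefore sum to at least $B-2B\,\mathrm{TV}(P_+^n,P_-^n)$. Since $\mathrm{KL}(P_+,P_-)=O(\theta^2)$, taking $\theta$ to be a small multiple of $n^{-1/2}$ makes this at least $B/2$.

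**Case II: $d\ge2$.** Let $X$ be uniform on the union of the incomparable cubes

$$
\mathcal X_1=(0,\tfrac12)\times(\tfrac12,1)\times(0,\tfrac12)^{d-2},\qquad \mathcal X_2=(\tfrac12,1)\times(0,\tfrac12)^{d-1}.
$$

Split $\mathcal X_1$ into $k^d$ equal cells, where $k=\lceil n^{1/d}\rceil$. For some $\ell$, at least $k^{d-1}/d$ cells have indices summing to $\ell$. Give these cells independent rates, uniform on $\{1,2\}$. Give cells with smaller sum rate 1, cells with larger sum rate 2, and $\mathcal X_2$ rate $3/2$.

Every resulting $\lambda$ extends to a monotone score. By (9), with $s_t=\operatorname{sgn}(\widehat g_t(X)-\widehat g_t(X'))$,

$$
D^\star-D_P(\widehat g)\ge\frac{e^{-4}}2\int_0^1\mathbb E\big[|\lambda-\lambda'|-(\lambda-\lambda')s_t\big]dt.
$$

The integrand is non-negative. Keep only pairs with $X'\in\mathcal X_2$ and $X$ in a randomly assigned cell that contains no sample point. For these pairs, $\lambda-\lambda'=\pm1/2$ with a fair sign given the sample, so the integrand averages to $1/2$.

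Each cell is empty with probability at least $1/2$. The randomly assigned cells have total mass at least $1/(2dk)$. Hence the average shortfall is at least $c_d/k$. ∎

### A.4 Proof of Theorem 4

The time constraint means that DR-ISR need not solve the isotonic problem at any single time. We first show that approximate solutions suffice, and then that DR-ISR supplies them.

Define the signed measure $L_{t,p}(A)=P(T\le t,X\in A)-pP_X(A)$. By (1) and (2), its maximum over upper sets is $\mathbb E(F_t^*-p)_+$, attained at $\{F_t^*>p\}$. Call a monotone $g:\mathcal X\to[0,1]$ *$\eta$-optimal at $t$* if, for every $p\in[0,1]$, both $\{g>p\}$ and $\{g\ge p\}$ come within $\eta$ of this maximum.

**Lemma 5.** *Let $0=s_0<\dots<s_m$, and let $g_k$ be $\eta$-optimal at $s_k$. For every monotone $r$,*

$$
\sum_{k=1}^m\mathbb E_P\Big[\mathbf 1[s_{k-1}<T\le s_k<T']\big(\operatorname{sgn}(g_k(X)-g_k(X'))-\operatorname{sgn}(r(X)-r(X'))\big)\Big]\ge-6m\eta.
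$$

*Proof.* Let $\nu_k(A)=(Q-P)(T\le s_k,X\in A)$. This measure has total mass zero and is non-negative on upper sets. For $A=\{g_k>p\}$ or $A=\{g_k\ge p\}$, approximate optimality says

$$
\big(\mathbb E(F^*_{s_k}-p)_+-\mathbb E[(F^*_{s_k}-p)\mathbf 1_A]\big)+\nu_k(A)\le\eta. \tag{10}
$$

Both terms are non-negative. Thus, for non-decreasing $\phi$ with $|\phi|\le1$,

$$
\int\phi(g_k)\,d\nu_k\le2\eta,\qquad\int\phi(g_k)\,d\nu_{k-1}\ge0.
$$

In the $k$th summand, the covariate measure of the failures under $P$ equals that under $Q$ plus $\nu_{k-1}-\nu_k$. The measure of the survivors equals that under $Q$ plus $\nu_k$. Replace them one at a time. The $g_k$ term under $P$ is then at least its value under $Q$ minus $4\eta$.

Lemma 3, with time rounded up to the points $s_k$ and sent to infinity after $s_m$, handles the $r$ terms. It remains to prove that the sum under $Q$ is at least $-2m\eta$.

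Use the notation of Lemma 2 at the times $s_k$, setting $V_k=0$ if $H_k=0$. Put

$$
e_k=\operatorname{sgn}(g_k(X)-g_k(X')),\qquad\Delta_k=F^*_{s_k}(X)-F^*_{s_k}(X'),\qquad c_k=\tfrac12H_kH_{k-1}.
$$

By the discrete form of (4), the sum under $Q$ equals $\frac12\mathbb E\sum_kc_k(e_k-e)(V_k-V_{k-1})$. With $N_k=|V_k|-eV_k\ge0$,

$$
(e_k-e)(V_k-V_{k-1})\ge N_k-N_{k-1}-(|V_k|-e_kV_k).
$$

Since $c_k$ is non-increasing and $N_0=0$, summation by parts gives $\sum_kc_k(N_k-N_{k-1})\ge0$. Also $c_k(|V_k|-e_kV_k)\le|\Delta_k|-e_k\Delta_k$. It therefore suffices to show $\mathbb E[|\Delta_k|-e_k\Delta_k]\le4\eta$.

Let $U$ and $U^*$ be the ranks of $g_k(X)$ and $F^*_{s_k}(X)$, made uniform on $[0,1]$ by random tie-breaking. Then

$$
\mathbb E[|\Delta_k|-e_k\Delta_k]=4\,\mathbb E[F^*_{s_k}(X)(U^*-U)]=4\int_0^1\mathbb E\big[F^*_{s_k}(X)(\mathbf 1[U^*>u]-\mathbf 1[U>u])\big]du.
$$

For each $u$ there is a $p$ such that $\mathbb P(U>u\mid X)$ is a convex combination of $\mathbf 1[g_k>p]$ and $\mathbf 1[g_k\ge p]$. The events $\{U>u\}$ and $\{U^*>u\}$ have equal probability, so we may replace $F^*_{s_k}$ by $F^*_{s_k}-p$. By (10), the integrand is at most $\eta$. ∎

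Now let $L^n_{k,p}(A)=n^{-1}\sum_i(Z_{ik}-p)\mathbf 1_A(X_i)$ and

$$
\varepsilon=\max_k\ \sup_{p\in[0,1],\,A\text{ upper}}|L^n_{k,p}(A)-L_{t_k,p}(A)|.
$$

**Lemma 6.** *For every $k$, $\widehat F^{\rm DR}_{t_k}$ is $4\varepsilon\log(eK)$-optimal at $t_k$.*

*Proof.* Fix $p$ and abbreviate the measures to $L_k$ and $L^n_k$. Let $A_1\subset\dots\subset A_K$ be the strict, or the weak, superlevel sets of the fit at $p$. The strict sets at $p=1$ and the weak sets at $p=0$ are exact population maximizers. In all other cases clipping does not affect these sets on the sample. By (1) and (2) for the product order, they maximize $\sum_kL^n_k(A_k)$ over nested upper sets.

Let $B_k=\{F^*_{t_k}>p\}$. These sets are also nested. Their optimality gives, for every upper $A$,

$$
L_k(A\setminus B_k)\le0\le L_k(B_k\setminus A). \tag{11}
$$

The shortfall of $A_k$ is $a_k+b_k$, where $a_k=-L_k(A_k\setminus B_k)$ and $b_k=L_k(B_k\setminus A_k)$.

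Set $A_0=\emptyset$ and $a_0=0$, and fix $0\le i<k$. Replacing $A_j$ by $A_i\cup(A_j\cap B_j)$ for $i<j\le k$ preserves nesting. Empirical optimality therefore implies

$$
-\sum_{j=i+1}^kL_j\big(A_j\setminus(A_i\cup B_j)\big)\le2\varepsilon(k-i).
$$

The remainder of $A_j\setminus B_j$ is $A_i\setminus B_j$, which is empty if $i=0$. For $i\ge1$, the measure $L_j-L_i$ is non-negative, so (11) gives

$$
-L_j(A_i\setminus B_j)\le-L_i(A_i\setminus B_j)=a_i+L_i\big((A_i\cap B_j)\setminus B_i\big)\le a_i.
$$

Let $\bar a_i$ be the average of $a_{i+1},\dots,a_k$. We have shown that $\bar a_i\le a_i+2\varepsilon$. In particular $\bar a_0\le2\varepsilon$, and for $1\le i<k$,

$$
\bar a_i-\bar a_{i-1}=\frac{\bar a_i-a_i}{k-i+1}\le\frac{2\varepsilon}{k-i+1}.
$$

Summing gives $a_k=\bar a_{k-1}\le2\varepsilon(1+\frac12+\dots+\frac1k)\le2\varepsilon\log(eK)$.

For $b_k$, set $A_{K+1}=\mathcal X$ and $b_{K+1}=0$. Given $i>k$, replace $A_j$ by $A_j\cup(A_i\cap B_j)$ for $k\le j<i$. The remainder is now $B_j\setminus A_i$, which is empty if $i=K+1$. Otherwise (11) gives

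$$
L_j(B_j\setminus A_i)\le b_i-L_i\big(B_i\setminus(A_i\cup B_j)\big)\le b_i.
$$

So the average of $b_k,\dots,b_{i-1}$ is at most $b_i+2\varepsilon$. The same summation gives $b_k\le2\varepsilon\log(eK)$. ∎

**Conclusion.** The supremum over $p$ in $\varepsilon$ is attained at $p=0$ or $p=1$. Symmetrization, contraction, McDiarmid's inequality and a union bound over the resulting $2K$ suprema give $\log(eK)\,\mathbb E\varepsilon\le c\,\eta_n$. Part (a) follows from Lemmas 5 and 6 with $s_k=t_k$.

For (b), moving from $t_k$ to $t\in[t_k,t_{k+1})$ increases each $L_{t,p}(A)$ by an amount in $[0,\pi]$. The zero function is exactly optimal at time 0. Hence $\widehat F^{\rm DR}_t$ is $\eta$-optimal at every $t\le1$, with $\eta=4\varepsilon\log(eK)+\pi$.

Let $h=1/m$ and $f_h(t\mid x)=P(t-h<T\le t\mid x)/h$. Define

$$
\chi(h)=\int_0^1\mathbb E|f(t\mid X)-f_h(t\mid X)|\,dt+2\sup_{t\le1}P(t-h<T\le t).
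$$

This tends to zero by continuity of translations in $L_1$, and it is $O(h)$ in the Lipschitz case.

Given the sample,

$$
D_P(\widehat F^{\rm DR})=\int_0^1\mathbb E\big[f(t\mid X)\psi_t(\widehat F^{\rm DR}_t,X)\big]\,dt.
$$

Replacing $f$ by $f_h$ costs at most the first term of $\chi$. The resulting integral is the average, over $u\in(0,h]$, of the $g_k$ sums in Lemma 5, with $s_k=u+(k-1)h$ and $g_k=\widehat F^{\rm DR}_{s_k}$ for $k=1,\dots,m$.

Each corresponding $r$ sum differs from $D_P(r)$ only through pairs in the same time cell or with $s_m<T\le1$. These cost at most the second term of $\chi$. Therefore

$$
D_P(\widehat F^{\rm DR})\ge D_P(r)-6m\eta-\chi(h).
$$

Taking expectations and the supremum over $r$ completes the proof. ∎
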